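# The Auction Algorithm on Random Weights: Õ(n^{7/6}) Accepted Bids for Every Bidding Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract—** Bayati, Shah and Sharma observed that a bid in Bertsekas's auction algorithm is a min-sum message. With scaling, the algorithm finds a Maximum Weight Matching (MWM) using O(n²) accepted bids per phase in the worst case, and it is far faster in experiments. We analyze the unmodified algorithm on K_{n,n} with independent uniform weights, and on related models that include sparse random graphs of polylogarithmic degree.

With high probability, it finds the exact MWM after n^{7/6}(log n)^{O(1)} accepted bids. This holds for any constant scaling factor and simultaneously for all schedules, sequential or parallel. The exponent is exact for a single phase: for every increment up to n^{-2}, some optimal starting prices and some schedule require n^{7/6}/(log n)^{O(1)} bids. The proof shows that approximately optimal prices are nearly constant, relative to the optimal dual, on a sparse core. It then counts bids through the min-sum recursion.

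## I. INTRODUCTION

Bayati, Shah and Sharma [1] related max-product belief propagation to the auction algorithm [2] in order to understand their running times. Their bounds are worst-case bounds. Here we use the relation between the two algorithms to bound the work of the auction on typical instances.

### A. RANDOM MAXIMUM WEIGHT MATCHING

There are buyers α_1,…,α_n and objects β_1,…,β_n. We write the weights as w_ij = −c_ij, so the MWM π* is the complete matching of least cost.

The costs are i.i.d. on (0,∞]. Their law may depend on n. We assume that on [0, (log n)^{100}/n] it has a density f with |f(x) − 1| = O(x), uniformly in n. This covers uniform costs on [0,1] and exponential costs of mean one. It also covers the random bipartite graph with edge probability q ≥ (log n)^{100}/n and edge costs uniform on [0,q]. "With high probability" (w.h.p.) means with probability 1 − o(1).

### B. AUCTION ALGORITHM WITH SCALING

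An assignment satisfies *δ-CS* if each assigned buyer i holds an object that minimizes c_ij + p_j to within δ. Prices are *δ-optimal* if some complete matching satisfies δ-CS. Such a matching is within nδ of the optimum.

**Auction phase with increment δ**

1. Start from given prices and the empty assignment, or any assignment satisfying δ-CS.
2. *Bidding.* Select any nonempty set of unassigned buyers. Each selected buyer i finds a first choice j and a second choice j′ according to c_ij + p_j. It bids c_ij′ + p_j′ − c_ij + δ for j.
3. *Assignment.* Each object that receives bids accepts the highest as its new price. That bidder evicts the previous owner.
4. Repeat steps 2 and 3 until every buyer is assigned.

A phase preserves δ-CS, and each accepted bid raises a price by at least δ. The selections in step 2 and the tie-breaking form the *schedule*, which may depend on the entire input. The Gauss–Seidel version selects one buyer per round. The Jacobi version, used in [1], selects all unassigned buyers. In *scaling*, each phase passes its final prices to the next, and δ is divided by a constant θ > 1.

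Apart from δ, a bid equals w_ij − max_{l≠j}(w_il − p_l). This is the simplified min-sum message of [1].

### C. PREVIOUS WORK

The worst-case bound is O(n²) accepted bids per phase [2]. On random inputs Bertsekas reports nearly linear running times [3], supported by an approximate analysis of Schwartz [4]. Rigorous results cover unweighted random graphs [5], and the unscaled algorithm on expanders with a factor proportional to 1/δ [6]. We know of no earlier subquadratic bound on the bids needed to solve a randomly weighted instance exactly. Min-sum on random and smoothed instances is studied in [7], [8].

Our result concerns this classical algorithm. It gives time |E|n^{1/6+o(1)} on random inputs, compared with the |E|n^{1/2+o(1)} worst-case bound of Gabow and Tarjan [9]. Almost linear time is attainable by very different methods [10].

We use several earlier ideas. Conditioning on an optimal basis goes back to Karp and to Dyer, Frieze and McDiarmid [11]. Lemma 1 is a version of Mordant's representation of the dual tree [12]; see also [13]. Its tree count follows Pitman [14]. The relevant length scale is suggested by the scaling picture of Aldous and Percus [15]. Our lower bound resembles node re-expansion in Korf's recursive best-first search [16].

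### D. ORGANIZATION AND OUR RESULTS

Fix θ > 1 and assume the model of Section I-A. Below, C is an absolute constant that we have not optimized.

**Theorem 1:** Start from zero prices and an increment δ_0 ∈ [1/n, 1], and scale by θ through the first phase with δ < n^{-4}. W.h.p., every schedule outputs π* after O(n^{7/6} log^C n) accepted bids. If the schedule is Gauss–Seidel, or if δ_0 = 1/n, the same bound holds for all submitted bids.

**Theorem 2:** W.h.p., for every δ > 0, all θδ-optimal starting prices and every schedule, a phase accepts at most

n (1 + min{n, 1/(nδ)})^{1/6} log^C n bids.

**Theorem 3:** W.h.p., for every δ ≤ n^{-2} there are 0-optimal prices and a Gauss–Seidel schedule for which a phase started from the empty assignment makes at least n^{7/6}/log^C n bids.

Section II studies the tree that supports the optimal dual. Section III bounds the movement of prices. Section IV proves Theorems 1 and 2, and Section V proves Theorem 3. Section VI concludes.

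## II. THE TREE OF OPTIMAL PRICES

From now on, all costs and prices are multiplied by n, and n is large. Put

ε = nδ, η = θε, b = ⌈C_0 log n⌉, L = b^{32},

where C_0 is a large constant. A *scale* is a power of two ℓ with L ≤ ℓ ≤ √n/L³. Until Section II-D the costs are exponential with mean n.

### A. Law of the Tree

Relabel so that π* is the identity, and let *vertex* v stand for both buyer v and object v. The *root* is the vertex containing the object originally called β_1.

Give the arc v→w length c_vw − c_ww, and let y_v be the distance from the root to v. Set

x_v = y_v + c_vv, r_vw = c_vw + y_v − x_w.

We call r_vw ≥ 0 the *cost of the arc* v→w. It vanishes on the shortest-path tree T, which is directed away from the root. The *height* of a vertex is the greatest distance in T to one of its descendants.

For a non-root object w let d_w = #{v : y_v < x_w}, and let d_(1) ≤ … ≤ d_(n−1) be these numbers in order. Call w *wide* if d_w ≥ n/16. Call the ⌈n/16⌉ buyers with the smallest y *good*.

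**Lemma 1:**

(a) Given π*, T, x and y, the non-tree costs r_vw are independent. Each is (y_v − x_w)⁺ plus an exponential of mean n.

(b) Regard each non-root object w as an edge joining buyer w to its parent. Given y and the non-root x, this tree is uniform among those in which each w joins two of the d_w lowest buyers. It is conditionally independent of the root.

(c) W.h.p., all x and y lie in an interval of length b², and

Σ_{w not wide} 1/d_w ≤ 1/2, Π := ∏_k (1 + 1/(d_(k) − k)) ≤ n³.

*Proof:* Delete β_1. Consider any potentials and any bipartite spanning tree in which all objects have degree two, with r = 0 on the tree and r ≥ 0 elsewhere. Orienting the tree away from buyer v gives an optimal matching that omits v, of cost Σx − Σy + y_v. So the matrix determines y up to a constant. It then determines x and, almost surely, the tree.

Fix the constant by setting y = 0 at α_1. For a given tree, the map from its costs to the potentials is unimodular. Integrating out the other entries gives a density proportional to

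exp(−n^{-1} Σ_{v,w} (x_w − y_v)⁺) · 1{x_w > y_v on every tree edge}. (1)

The column β_1 is independent of these data. The root and its x are the argmin and the minimum of c_{v,β_1} + y_v. Now (b) follows from (1), and (a) follows from lack of memory.

For (c), count rooted trees by adding the objects in increasing order of x. The kth has d_(k) choices of parent. Its child must be the root of another component, which gives d_(k) − k choices.

Read the 2n − 1 potentials in increasing order, and let (i,k) count the buyers and objects read so far. Given the order, (1) makes the next gap exponential with mean n/(i(n−1−k)). Integrating the gap contributes this mean as a factor, which we charge to the next step. An object step also carries the factor i(i−k−1) from the tree count. Over the buyer steps, the products of 1/i and of n − i are both fixed. Hence the order is a Markov chain started at (1,0), with

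P(object next) = (i−k−1)/(n−1−k), P(buyer next) = (n−i)/(n−1−k).

The sth step has i ≥ s/2, and always n−1−k ≥ n−i. So the expected sum of the gaps is at most Σ(1/i + 1/(n−1−k)) = O(log n). Markov's inequality bounds the range. The root's x is w.h.p. within b of the range of y.

At most n/8 steps have i < n/16. Each adds to the sum in (c) a term with conditional mean at most 2/n and conditional second moment at most 2/(ni). Chebyshev's inequality for the associated martingale bounds the sum.

Finally, each step multiplies Π by a factor with conditional mean at most 1 + 1/(n−1−k). The product of these bounds is at most n². Hence EΠ ≤ n², and Markov's inequality applies. ∎

### B. Shape of the Tree

**Lemma 2:** W.h.p. the following hold.

(a) Every tree path with b arcs has a wide vertex below its top.

(b) For all m ≥ 1, every vertex has at most bm² descendants at distance less than m.

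(c) The root has height less than b³√n.

(d) For b^{10} ≤ m ≤ √n/b, every vertex of height at least m has at least m²/b^{12} good descendants at distance less than m.

*Proof:* Fix potentials satisfying Lemma 1(c). Consider the following simpler model. Assign distinct children to the objects uniformly, the child of w being among the d_w lowest buyers. Independently, let each w choose a uniform parent among those buyers.

By the count above, the result is a tree with probability 1/Π ≥ n^{-3}. It is then the tree of Lemma 1(b) with a uniform root. Prescribing the root costs a further factor n. So it suffices to show that, in this model, the outcome is a tree violating (a)–(d) with probability O(n^{-10}). Condition on the children. Each non-root vertex s then independently has parent v with probability P_sv ∈ {0, 1/d_s}.

(a) The expected number of violating paths is at most n2^{-b}.

(b) Put ρ_0 = 1 and ρ_{j+1}(v) = Σ_s P_sv ρ_j(s). Then Σ_v ρ_j(v) ≤ n. Separating the wide vertices from the others gives max ρ_{j+1} ≤ 16 + (max ρ_j)/2. Thus ρ_j ≤ 32.

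Let t = 1/(100m²), f_0 = 0 and

1 + f_{j+1}(v) = (1+t) ∏_s (1 + P_sv f_j(s)).

Let S be the number of descendants in question. Expand (1+t)^S over sets of descendants and the subtrees they span. This gives E(1+t)^S ≤ 1 + f_m(v).

Since e^u − 1 ≤ u(1 + 1/m) for 0 ≤ u ≤ 1/m, induction gives

f_j ≤ t Σ_{i<j} (1 + 1/m)^{i+1} ρ_i for j ≤ m.

Hence f_m ≤ 2 and P(S > bm²) ≤ 3e^{−b/200}.

(c) Let A be a fixed set of good vertices. Expose the ancestors of a vertex one at a time. The probability that (a) holds, that k ancestors exist, and that none of these k arcs joins a parent in A to a wide child, is at most

(1 − |A|/n)^{⌊k/b⌋}. (2)

In particular, we may assume that every path with b² arcs has an arc whose parent is good. On a path of length b³√n, the lower half then has b√n/3 good vertices. The upper half has b²√n/3 wide vertices, none of which may choose one of those as its parent. This has probability at most e^{−b³/9}.

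(d) Put m′ = ⌊m/b⁷⌋, and fix a set A_0 of ⌈nb²/m′⌉ good vertices. By (2), we may assume that every path with m′ arcs has an arc from A_0 to a wide child.

Let P consist of a given vertex and its first ⌊m/2⌋ ancestors, and condition on their parents. We may assume P has at least m/(4b²) good vertices. Let A be their union with A_0, so |A| ≤ 2nb²/m′.

Let W be the set of wide vertices outside P whose parent lies in A. Condition on W and on the parents of all vertices outside W. The parents of the vertices in W are then independent and uniform on A.

For s ∈ W, let X_s count the good vertices whose ancestral line first meets W ∪ P at s, after fewer than m′ steps. These numbers are determined by the conditioning. If the outcome is a tree with the properties already established, then

X_s ≤ bm′² and Σ_s X_s ≥ n/16 − 2bm² ≥ n/32.

Indeed, only vertices within distance m below the root or below the top of P can be missed.

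When these inequalities hold, the sum of X_s over those s that attach to P has mean at least mm′/(256b⁴). This is at least b²/256 times any summand. By Chernoff's bound, the sum is at least m²/b^{12} except with probability e^{−Ω(b²)}. The vertices counted lie at distance less than m below the top of P. A union bound over P and m finishes the proof. ∎

For a scale ℓ put m = ℓ/4. An *ℓ-hub* is a vertex whose depth is a positive multiple of m and whose height is at least m. Let Z_ℓ be the set of ℓ-hubs. Then Z_{2ℓ} ⊂ Z_ℓ, and every tree path with ℓ/2 arcs has an ℓ-hub in its interior.

The *bush* of a hub is the set of its good descendants at distance less than m. Bushes are disjoint, and every vertex lies within distance 2m below a hub or the root. So Lemma 2 gives

n/(10bm²) ≤ |Z_ℓ| ≤ nb^{12}/m². (3)

### C. Arcs Outside the Tree

Call a non-tree arc v→w *ℓ-cheap* if r_vw ≤ 6L²/min{ℓ, 1 + depth(w)}.

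**Lemma 3:** W.h.p. the following hold.

(a) Any s buyers are joined by entries c_ij ≤ b to at least min{3s, 0.9n} objects, and vice versa. Each column has at most 10b² entries c_ij ≤ 5b². Every non-tree arc costs at least n^{-2}.

(b) Let 1 ≤ k ≤ n. Consider a path, or a disjoint union of cycles, with m arcs, each of cost at most L. If it has no k consecutive tree arcs, its cost is at least m/(10k²) − b/k.

(c) For each scale ℓ there are at most nL³/ℓ ℓ-cheap arcs.

(d) For each scale ℓ there is a family of directed paths between ℓ-hubs, called *routes*, with these properties:

- Each route has at most ℓ arcs and costs at most L/ℓ.
- Each vertex lies on at most L routes.
- If X, Y ⊂ Z_ℓ are disjoint, μ = min{|X|,|Y|}, and at most μ hubs lie outside X ∪ Y, then at least μ routes go from X to Y.

*Proof:* The first two claims in (a) are standard Chernoff and union bounds. For the rest, condition as in Lemma 1(a). The non-tree costs are independent with density at most 1/n. This gives the last claim in (a).

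(b) A structure with j non-tree arcs consists of at most j + 1 tree segments, each with at most k vertices. There are at most (nk)^{j+1} such structures. Each costs less than j/(10k) with probability at most (e/(10nk))^j. So w.h.p. this never happens for j ≥ b. The cost is therefore at least (j − b)/(10k), and j + 1 ≥ m/k.

(c) By Lemma 2(b), the expected number is at most 6L²(n/ℓ + 4bℓ) ≤ 12L²n/ℓ. Apply Markov's inequality at each scale.

(d) Put m = ℓ/4 and N = |Z_ℓ|. A hub z and its first m − 1 ancestors include at least ⌊m/b⌋ wide vertices. A vertex arises in this way for at most 4b^{13} hubs, since their bushes are disjoint and lie within distance 2m below it. By Hall's theorem we can choose disjoint sets W(z) of these wide vertices with |W(z)| ≥ m/b^{15}.

For z ≠ z′ there are at least m³/b^{28} non-tree arcs from the bush of z to W(z′). Their costs are exponential with mean n, because their tails are good and their heads are wide. Different ordered pairs use disjoint sets of arcs.

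Join z to z′ if the least of these costs is below its (b/N)-quantile. By (3), that cost is then at most 2(b/N)·nb^{28}/m³ ≤ L/ℓ. Extend the arc along T at both ends, and erase loops, to obtain a route.

The joined pairs form a random digraph with independent arcs of probability b/N. W.h.p. all its in- and out-degrees are at most 2b. So each vertex lies on at most 2b(1 + 4b^{13}) ≤ L routes.

For given X and Y, the number of routes from X to Y has mean at least μb/3. It is below μ with probability at most e^{−μb/24}. There are at most 2(n+1)^{2μ} such pairs, so a union bound applies. ∎

### D. Other Cost Laws

Since the potentials have range at most b², the properties above depend only on the entries min{c_ij, L³}. So does the one further random event used in Section V.

For a law as in Section I-A, one such truncated entry has squared Hellinger distance O((L³/n)³) from the exponential case. The two truncated matrices can therefore be coupled to agree w.h.p. We assume from now on that all these properties hold. Sections III and IV are deterministic.

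## III. MOVEMENT OF PRICES

### A. Reduced Prices

**Lemma 4:** Any η-optimal prices have range at most b(b+η). Before every round of a phase, all prices exceed the largest starting price by at most b(b+η).

*Proof:* We use Lemma 3(a) and η-CS. If the s objects priced at least t are all assigned, then at least min{3s, 0.9n} objects are priced at least t − b − η.

Now suppose the s < 0.3n objects priced at most t include all unassigned objects. At least 2s of their neighbors through entries c_ij ≤ b are assigned. These buyers hold objects priced at most t + b + η.

Iterate the first statement from the largest price. Iterate the second from the smallest price if the matching is complete, and from the largest starting price otherwise. After O(log n) steps the sets intersect or the thresholds cross. ∎

If η ≤ b, it follows that all assigned pairs and all first and second choices have c_ij ≤ 5b². Hence they have r_ij ≤ L.

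Define

h(w) = p_w + x_w, g(v) = min_w (r_vw + h(w)), s(v) = h(v) − g(v) ≥ 0.

We call h the *reduced price* and s the *slack*. Buyer v ranks the objects by r_vw + h(w). An assignment σ satisfies η-CS if

r_{v,σ(v)} + h(σ(v)) ≤ g(v) + η. (4)

The arcs v→σ(v) form fixed points, cycles and paths. Each path starts at an unassigned object and ends at an unassigned buyer, and it may be a single vertex.

Suppose η ≤ 1/(20k²). Consider a stretch of σ from v to w with m arcs and no k consecutive tree arcs. By (4) and Lemma 3(b),

h(w) ≤ h(v) − m/(20k²) + b/k. (5)

Likewise, the σ-cycles without k consecutive tree arcs have total length at most 20bk.

Call a scale ℓ *admissible* if ηℓ² ≤ L^{-2}. Then (5) holds with k = ℓ for every stretch without an interior ℓ-hub. Put λ_ℓ = L²/ℓ. Let U_ℓ consist of the ℓ-hubs and the vertices of their routes.

### B. Reduced Prices Are Nearly Constant on the Hubs

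**Lemma 5:** Let ℓ be admissible and let σ satisfy η-CS, with all its arcs of cost at most L. Let t_0 ∈ [−∞,∞). Suppose every σ-path that meets U_ℓ has a vertex with h ≤ t_0 at or before its first vertex in U_ℓ. Then

max_{Z_ℓ} h ≤ max{t_0, min_{Z_ℓ} h} + λ_ℓ/2.

*Proof:* The *tail* of a path is its part from the first vertex with h ≤ t_0 onward. Let S be the set of vertices on tails and cycles. Every vertex of U_ℓ is either in S or a fixed point.

Put ω = 10L/ℓ and take t ≥ t_0 + ω. Let X be the hubs with h ≥ t + ω, let Y be those with h ≤ t, and suppose μ = min{|X|,|Y|} ≥ 1. We claim that more than μ hubs have h in the window [t − ω, t + 2ω]. Suppose not, and put

φ(u) = min{(u − t)⁺, ω}, ψ(v) = φ(h(v)) − φ(g(v)) ≥ 0.

*Lower bound on Σψ.* At least μ routes go from X to Y. On each arc, φ(h(v)) − φ(h(w)) ≤ ψ(v) + r_vw. A fixed point has ψ ≤ η. So the vertices of S on each of these routes carry total ψ at least ω/2. Hence

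Σ_S ψ ≥ μω/(2L). (6)

*Upper bound on Σψ.* Since φ(h) = 0 at the start of each tail,

Σ_S ψ ≤ Σ_{v∈S assigned} [φ(h(σ(v))) − φ(g(v))].

By (4), each term is at most η. It is positive only if t < h(σ(v)) < t + ω + η. Call a vertex of S in this range *active*.

Cut the tails, and the cycles that contain hubs, just before each hub. By (5), each piece has at most 1 + 20ℓ²(ω + η + b/ℓ) ≤ 30ℓ²ω active vertices. The hub-free cycles together have at most 20bℓ ≤ 30ℓ²ω vertices.

By (5), a piece with an active vertex starts with h > t − b/ℓ > t_0. So it starts at a hub in X or in the window. There are at most |X| + μ such pieces.

Such a piece is also either followed by a hub with h ≤ t + 2ω, or is the last piece of a tail. In the second case, the first hub of that tail lies in Y, again by (5). So there are at most 2(|Y| + μ) such pieces.

Together these bounds give at most 4μ pieces. Therefore

Σ_S ψ ≤ 150μηℓ²ω ≤ 150μω/L².

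This contradicts (6) and proves the claim.

If the lemma failed, we could place L/100 disjoint windows strictly between max{t_0, min_{Z_ℓ} h} and max_{Z_ℓ} h. Each would contain more hubs than the smaller of the numbers above and below it. These counts double from either end, so there are at most 2 log_2 n + 2 such windows. This is a contradiction. ∎

Now fix a phase with η-optimal starting prices, and suppose an admissible scale exists. Write h⁰, g⁰, s⁰ for the starting quantities, and σ⁰ for a complete matching satisfying η-CS with them. Let Λ be the value of h⁰ at some hub of the largest scale. This vertex is a hub at every scale. By Lemma 4, |h⁰ − Λ| ≤ L everywhere.

Call a vertex *ℓ-central* if it lies on a σ⁰-cycle that contains an ℓ-hub.

**Lemma 6:** For every admissible ℓ:

(a) On ℓ-central vertices, h⁰ and g⁰ are within 0.6λ_ℓ of Λ.

(b) Any k vertices that are not ℓ-central have total starting slack at most η(k + 20bℓ).

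(c) On U_ℓ, |h⁰ − Λ| ≤ λ_ℓ.

(d) Every w has h⁰(w) ≥ Λ − 2L²/min{ℓ, 1 + depth(w)}.

*Proof:* Lemma 5 with t_0 = −∞ puts all hubs within λ_ℓ/2 of Λ. For (a), compare a central vertex with the preceding and following hubs using (5), and then use (4).

For (b), a fixed point has slack at most η. Summing (4) around a cycle bounds its total slack by η times its length.

Along any arc, h⁰(v) ≤ s⁰(v) + r_vw + h⁰(w). From a vertex of a route, go forward to the first central vertex or to the final hub. By (b), the slacks and costs passed total at most 2L/ℓ. This gives the upper bound in (c). Going backward, and using g⁰ at a central vertex, gives the lower bound.

The backward argument also applies along T to any vertex of depth at least ℓ, since it has a hub among its first ℓ ancestors. For (d), apply it at the largest scale not exceeding min{ℓ, depth(w)}. If there is no such scale, use |h⁰ − Λ| ≤ L. ∎

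### C. Price Increases During a Phase

Put Δ = h − h⁰ ≥ 0 and a(v) = h(v) − g⁰(v). If j is the first choice of buyer v, then

Δ(j) ≤ g(v) − g⁰(v) ≤ a(v). (7)

Let ℓ_* be the largest admissible scale, and write λ_* = λ_{ℓ_*}.

**Lemma 7:** Before every round, every unassigned buyer v satisfies:

(a) For each admissible ℓ, either h(v) ≤ Λ + 3λ_ℓ or a(v) ≤ ηL³ℓ.

(b) a(v) ≤ ηL^{11}ℓ_*.

*Proof:* Let v_0,…,v_m = v be the path of the current assignment that ends at v. Object v_0 is unassigned, so Δ(v_0) = 0. From (4),

Δ(v_{k+1}) ≤ a(v_k) + η, and a(v_k) = Δ(v_k) + s⁰(v_k). (8)

Call a vertex *ℓ-high* if h⁰ > Λ + λ_ℓ, and *ℓ-low* if h⁰ < Λ − λ_ℓ. By Lemma 6, such vertices are neither ℓ-central nor in U_ℓ. By (8) and Lemma 6(b), a run of k of them increases a by at most η(2k + 20bℓ).

*Step 1: the initial high run.* Let q_ℓ be the length of the initial run of ℓ-high vertices. We show by induction on ℓ that q_ℓ ≤ 100L²ℓ.

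Put k = q_{ℓ/2}, or k = 0 at the smallest scale, and suppose q_ℓ > k. Then h⁰(v_k) ≤ Λ + 2λ_ℓ and Δ(v_k) ≤ ηL³ℓ ≤ L/ℓ. The rest of the run has no ℓ-hub and ends with h > Λ + λ_ℓ. So (5) gives

q_ℓ ≤ k + 1 + 20ℓ²(λ_ℓ + 2L/ℓ) ≤ k + 50L²ℓ,

which completes the induction.

Consequently a(v_k) ≤ ηL³ℓ − η for k < q_ℓ. If the path continues past this run, then h(v_{q_ℓ}) ≤ Λ + 2λ_ℓ.

*Step 2: the rest of the path.* Write q_* = q_{ℓ_*}. Step 1 applies to every path of the assignment. So Lemma 5 applies at scale ℓ_* with t_0 = Λ + 2λ_*.

If our path contains an ℓ_*-hub, its first one has h ≤ t_0 + b/ℓ_* by (5). Then all hubs have h ≤ t_0 + b/ℓ_* + λ_*/2. Whether or not the path contains a hub, (5) now gives

h(v_k) ≤ Λ + 3λ_* for k ≥ q_*. (9)

For q_ℓ ≤ k < q_*, (4) gives h(v_k) ≤ Λ + 2λ_ℓ + ηq_* ≤ Λ + 3λ_ℓ. Together with Step 1, this proves (a).

*Step 3: the final low run.* Let q′_ℓ be the length of the final run of ℓ-low vertices. Its vertices satisfy (9). Remove from it the final run of (ℓ/2)-low vertices, or nothing at the smallest scale. What remains, if anything, has no ℓ-hub and ends with h ≥ Λ − 2λ_ℓ. By (5) it has at most 150L²ℓ vertices. Hence q′_ℓ ≤ 300L²ℓ.

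The final ℓ_*-low run therefore adds at most L/ℓ_* to a. Let v_k be the last vertex that is not ℓ_*-low, if there is one. If k < q_*, then a(v_k) ≤ L/ℓ_* by Step 1. Otherwise, Lemma 6(a) and (b) give g⁰(v_k) ≥ Λ − λ_* − L/ℓ_*, and (9) bounds h(v_k). In all cases a(v) ≤ 5λ_*.

*Step 4: small increments.* Put H = ⌈b³√n⌉. If η ≥ 1/(20H²), then the maximality of ℓ_* gives ηℓ_*² ≥ L^{-7}. So (b) follows from Step 3.

Otherwise ℓ_* is the largest scale, and H ≤ L⁴ℓ_*. By Lemma 2(c), (5) holds for every stretch with H in place of k. From v_{q_*} to the last vertex that is not ℓ_*-low, h falls by at most 3λ_*. With Steps 1 and 3, this gives m + 1 ≤ 62L^{10}ℓ_*.

All σ⁰-cycles together have length at most 20bH. So (8) gives a(v) ≤ η(2(m+1) + 20bH), which proves (b). ∎

## IV. COUNTING THE BIDS

We continue with the same phase. In this section "bid" means an accepted bid. Its *raise* is the amount by which it increases the price.

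Put D = θL^{11}ℓ_*. By (7) and Lemma 7(b), every bid is placed on an object with Δ ≤ Dε. So each object receives at most D + 1 bids. Consecutive bids on an object come from different buyers.

### A. Bids That Leave the Tree

The *tree objects* of buyer v are v and its children. By Lemma 2(b) there are at most 4b of them. A bid is *regular* if its first and second choices are both tree objects of the bidder. Regular bids on object w come only from buyer w and its parent.

**Lemma 8:** The number I of irregular bids is at most nL^{16}.

*Proof:* Charge each irregular bid to a non-tree arc v→w, where w is its first choice if possible and its second choice otherwise. This arc costs at most L, so it is cheap at the smallest scale.

Suppose it is not ℓ-cheap, for an admissible ℓ. By Lemma 6(d), r_vw + h(w) > Λ + 3λ_ℓ throughout the phase. There are two cases.

- If w is the first choice, then h(v) ≥ g(v) > Λ + 3λ_ℓ. By Lemma 7(a) and (7), the bid is placed when Δ(w) ≤ ηL³ℓ.
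- If w is the second choice and a tree object j is the first, then afterward h(j) > Λ + 3λ_ℓ. For the same reason, every later bid on j is placed when Δ(j) ≤ ηL³ℓ.

So the arc is charged at most L⁴ℓ times. Every arc is charged at most (4b+1)(D+1) times. Group the arcs by the first scale at which they are not cheap. Lemma 3(c) gives

I ≤ Σ_{ℓ≤ℓ_*} (2nL³/ℓ)·L⁴ℓ + (nL³/ℓ_*)(4b+1)(D+1) ≤ nL^{16}. ∎

### B. The Min-Sum Recursion for Bid Counts

A buyer's message to an object depends only on its other objects. So it can bid again on that object only after a competitor has raised another one. Let I(w) be the number of irregular bids on w.

**Lemma 9:** Object v receives at most 3Σ_w (1 + 2I(w)) bids, where w runs over v and its descendants.

*Proof:* Let B(v) count the bids of buyer v on object v. Consider a regular one, with second choice w. It sets h(v) = h(w) + ε.

Before v can choose object v again, w must receive a bid. The last such bid is not by v, because v is unassigned when it bids again. So it is counted by B(w) or I(w). Hence

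B(v) ≤ 1 + I(v) + Σ_{w child of v} (B(w) + I(w)).

By induction, B(v) + I(v) ≤ Σ_w (1 + 2I(w)). The other bids on v come from its parent, and no two of them are consecutive. The total is at most 2(B(v) + I(v)) + 1. ∎

### C. Acceleration Along Paths

Lemma 9 is efficient for vertices of small height. For the others we show that a chain of evictions gains 2ε in raise at every step.

**Lemma 10:** Put E = n + 2I. For every scale ℓ, the phase has O(ℓE + |Z_ℓ|D) bids.

*Proof:* Call the ℓ-hubs and their ancestors *tall*, and all other vertices *short*. Short vertices have height less than ℓ/2. By Lemma 9, short objects receive O(ℓE) bids. The tops of the maximal short subtrees receive at most 3E bids in total.

*Mark* the root, the hubs and the branch points of the tall subtree. This divides the tall subtree into O(|Z_ℓ|) paths v_0,…,v_q with q ≤ ℓ, marked ends and unmarked interiors. Marked buyers have O(|Z_ℓ|) tall tree objects in total, which receive O(|Z_ℓ|D) bids.

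It remains to count the bids of the *inner buyers* v_1,…,v_{q−1}. The *path objects* of v_k are v_k and v_{k+1}. Its other tree objects are tops of short subtrees. Call its bid *pure* if both choices are path objects.

*There are O(E) impure bids.* At most I are irregular, and at most 3E are placed on tops of short subtrees. Any other is placed on a path object j, with a short child w as second choice. Before the same buyer bids on j again, w must receive a bid. So there are at most 2(n + 3E) of these.

Call a bid of an inner buyer *smooth* if two conditions hold:

- It and the buyer's previous bid are both pure.
- The second choice j′ of that previous bid has received no bid in that bid's round or since.

Call the other bids of inner buyers *rough*.

*There are O(E) rough bids.* First bids, impure bids and their successors number O(E). In the remaining case, take the first intervening bid on j′. Neither it nor the preceding bid on j′ was made by our buyer, who did not hold j′ at the time. Only one other buyer bids regularly on j′. So this intervening bid is the first on j′, is irregular, or follows an irregular bid. There are at most E such bids, and each is charged by at most two buyers.

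*Smooth bids form chains.* Suppose a buyer bid on j with second choice j′, and its next bid is smooth. The earlier bid set h(j) = h(j′) + ε. The buyer was then evicted by a bid on j, which we call the *predecessor*. So the smooth bid is placed on j′, and

its raise ≥ the raise of its predecessor + 2ε. (10)

Each bid is the predecessor of at most one smooth bid. So the smooth bids split into maximal chains, each moving in one direction along one path. A chain is *full* if it contains all q − 1 inner buyers of its path.

A chain that is not full starts late or ends early.

- If it starts late, the predecessor of its first bid is rough or irregular.
- If it ends early, its last bid is the first on its object, or follows an irregular bid on that object, or evicts an inner buyer whose next bid is rough.

Thus there are O(E) chains that are not full, containing O(ℓE) bids.

By (10), a full chain ends with a raise of at least 2(q−1)ε on v_1 or v_q. Bids are placed only when Δ ≤ Dε. So a path carries at most 2(1 + D/(q−1)) full chains, containing at most 2(q + D) bids. Summing over the paths completes the proof. ∎

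### D. Complexity of the Auction Algorithm

*Proof of Theorem 2:* If no scale is admissible, then η > 1/(4L⁴). By Lemma 4, each object then receives at most 1 + 2b(b+η)/ε ≤ L⁵ bids.

Otherwise, apply Lemma 10 at the smallest scale ℓ ≥ ℓ_*^{1/3}. By Lemma 8 and (3), the number of bids is at most

L^{O(1)} (nℓ + nℓ_*/ℓ²) = L^{O(1)} nℓ_*^{1/3}.

Finally, ℓ_*² ≤ min{n, 1/ε} and ε = nδ. ∎

*Proof of Theorem 1:* The first phase starts from zero prices with ε ≥ 1. By Lemma 4 it has O(nb²) bids. Theorem 2 covers the O(log n) later phases.

If δ_0 = 1/n, then η ≤ b throughout, so every submitted bid uses an entry c_ij ≤ 5b². By Lemma 3(a), at most 10b² bids are submitted for each one accepted. In a Gauss–Seidel schedule every bid is accepted.

The final matching is within nε < n^{-2} of the optimum. Every matching other than π* uses a non-tree arc, which costs at least n^{-2}. So the output is π*. ∎

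## V. A MATCHING LOWER BOUND

We choose optimal prices that force one chain of evictions to travel back and forth between many small subtrees.

*Proof of Theorem 3:* Here ε ≤ 1/n. Let ℓ be the largest scale, m = ℓ/4 and M = 2mε. Let u_0,…,u_m be the tree path from the root to an ℓ-hub of depth m. Let S be the subtree of descendants of u_m at distance less than m/8. By Lemma 2(d), |S| ≥ m²/(64b^{12}).

*Sources.* Delete the leaves of S. At least |S|/(5b) vertices remain. Suppose k consecutive remaining vertices each have exactly one remaining child. Then the top one has at most 5bk descendants at distance less than k. By Lemma 2(d), k ≤ 5b^{13}.

So the remaining tree has at least |S|/b^{15} leaves. Call them *sources*. No source is an ancestor of another. For each source v choose a child v′ in S.

Discard v if some non-tree arc of cost at most 2m/n enters v′ or one of its ancestors. Given T, this has probability at most 4m²/n = o(1). So w.h.p. at least n/L⁷ sources survive.

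*Values.* Choose a scale 4m_1 with m^{1/3}/L ≤ m_1 < 2m^{1/3}/L, and cut T above each of its hubs. This gives at most nL/m_1² *clusters*, each of diameter at most 4m_1 and size at most 4bm_1².

At least half the surviving sources lie in clusters containing at least m_1²/(2L⁸) of them. Put ρ = m_1/L⁵. By Lemma 2(b), an undirected ball of radius ρ in T has at most 9bρ² ≤ m_1²/(4L⁸) vertices. So in each such cluster we can greedily list half the sources, with consecutive ones more than ρ apart.

Discard all unlisted sources. Give the kth source in each list the *value* 10km_1ε. All values are at most mε/8.

*Starting prices.* Call the vertices v′ of listed sources, and their ancestors, *live*. Define h⁰ as follows:

- On u_0,…,u_{m−1}, it is 0.
- On v′, it is the value of v.
- On any other live vertex, it is the least value of a source at or below that vertex.
- On all remaining vertices, it is M.

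Then h⁰ is nondecreasing along T, and every non-tree arc into a live vertex costs more than M. So h⁰(v) ≤ r_vw + h⁰(w) on every arc. These prices are 0-optimal.

*Schedule.* First, let the live buyers in S bid from the top down, each for its own object. Each source now has h equal to its value plus ε.

Next, let u_k bid for u_{k+1}, for k = 0,…,m−2. This gives h(u_{m−1}) = (m−1)ε.

Finally, let u_{m−1} bid, and from then on select the buyer just evicted. End this stage when u_{m−1} is about to choose an object other than u_m. The rest of the phase is arbitrary.

During the final stage the following invariant holds. The buyers on the tree path from u_{m−1} down to the current bidder hold their children on that path. All other live buyers in S hold their own objects. Indeed, by ε-CS along the path, the current bidder's own object has h < M. So it bids for that object or for a live child, which preserves the invariant. Each bid therefore moves the current bidder across one edge of T.

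*Counting.* At the end of the stage, h(u_m) ≥ (m−1)ε. By ε-CS, every source then has h ≥ (m − 1 − m/8)ε. So every source receives a bid during this stage, and the first such bid comes from its parent.

Consider that first bid on a source v, and let w be a source that has not yet received one. Apply ε-CS along the tree path between them. On the branch above v each buyer holds its child, and on the branch above w each holds its own object. This gives

h(v) ≤ h(w) + ε·dist(v,w).

Within a cluster, distances are at most 4m_1, while values differ by at least 10m_1ε. So the sources of each cluster are reached in the listed order.

Between two consecutive ones, the current bidder crosses more than ρ edges of that cluster. Clusters are disjoint, so the number of bids is at least

(n/(4L⁷) − nL/m_1²)·ρ ≥ n^{7/6}/L^{15}. ∎

## VI. DISCUSSION AND CONCLUSION

We have shown that the auction algorithm with scaling solves random matching problems exactly with n^{7/6+o(1)} accepted bids, however its bidders are scheduled. The min-sum form of the bid, identified in [1], enters twice. It limits repeated bidding in small subtrees (Lemma 9), and it makes raises grow along long paths (Lemma 10). The exponent 7/6 balances these two effects, and Theorem 3 shows that it is exact for a single phase.

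We have not proved the nearly linear behavior seen in experiments. Nor does Theorem 3 contradict it, since its starting prices are specially chosen. It does show that any improvement must restrict the schedule, or use more about the inherited prices than their approximate optimality.
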